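\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newenvironment{Proof}{\par\smallskip\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{{\cal Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\begin{center}
{\Large\bf Dynamical constraints determine\\[1mm] Dyson's Brownian motion for $\beta\ge 2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
We study the Langevin dynamics of the one-dimensional Coulomb gas with $N$ particles started from distinct points. Unterberger derived constraints for these dynamics from affine noise-preserving transformations. In higher degree each particle acquires its own time shift, and singular terms appear. We first show, for $\beta\ge1$, that an explicit two-body correction removes the singularities and yields a constraint for every polynomial vector field. Our main result concerns a second family of constraints, given by the free boson of the Loewner evolution driven by the particles. Stop the trajectories at a fixed time, or earlier if they leave a fixed interval. For $\beta\ge2$, every $N$ and every $C^2$ potential, the constraints at this single terminal time determine the law of the whole trajectory among all laws on continuous non-colliding paths. No Markov or martingale property is assumed. In the same range, the correlators of this one boson span a dense set of functionals of the stopped trajectory.
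\end{quote}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

We recall the model in \S 0.1 and the problem left open in \cite{Unt} in \S 0.2. The results are described in \S 0.3.

\subsection{Dyson's Brownian motion}

Fix $N\ge1$, $\beta\ge1$ and a point $\la^0$ of the chamber $\WW=\{\la_1<\cdots<\la_N\}$. We consider the system \cite{Dys}
\begin{equation}
d\la_i=dB_i+\Big(\sum_{j\ne i}\frac{\beta}{\la_i-\la_j}-V'(\la_i)\Big)dt,\qquad \la(0)=\la^0, \label{eq:L}
\end{equation}
where $d\langle B_i,B_j\rangle=2\delta_{ij}dt$ and $V\in C^2(\R)$. The particles do not collide \cite{CL}. The law of the solution is denoted by $\Q_V$, and throughout
$$k:=\beta/2,\qquad \chi:=1-1/k,\qquad \pi_m:=\sum_i\la_i^m .$$
As long as time and positions remain bounded, the formulas of Girsanov and It\^o show that $\Q_V$ has the following density with respect to $\Q_0$:
\begin{gather}
{\cal D}_V(t)=\exp\Big(-\frac12\sum_i\big(V(\la_i(t))-V(\la_i^0)\big)+\int_0^tS_V(\la(s))\,ds\Big),\label{eq:DV}\\
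S_V=\sum_i\Big(\frac12V''(\la_i)-\frac14V'(\la_i)^2\Big)+k\sum_{i<j}\frac{V'(\la_i)-V'(\la_j)}{\la_i-\la_j}.\nonumber
\end{gather}
This expression makes sense for every continuous path in $\WW$.

\subsection{Noise-preserving transformations: a reminder}

At equilibrium, the changes of variables $\la\mapsto\la+\eps\la^{n+1}$, $n\ge-1$, produce the Virasoro constraints, see \cite{AvM}. On trajectories, a change of variables $\la_i\mapsto\la_i+\eps v(t,\la_i)$ alters the strength of the noise. Unterberger \cite{Unt} compensates for this by giving the $i$-th particle a {\em proper time} $t+\eps\theta_i$, where
\begin{equation}\dot\theta_i=2v'(t,\la_i).\label{eq:old}\end{equation}
If $v$ is affine in $\la$, all the $\theta_i$ coincide. One then obtains the Schr\"odinger-Virasoro algebra and the constraints of \cite{Unt}, which are expressed through a free boson attached to a linearized equation of motion. In higher degree one meets the terms $(\theta_i-\theta_j)/(\la_i-\la_j)^2$, whose singularity is left unresolved in \cite{Unt}.

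Two questions arise. Is there a regular constraint in every degree? And is there a dynamical generating functional whose constraints are strong enough to {\em determine} the dynamics? The second property is what makes the equilibrium constraints useful; see \cite{BH} for a recent instance in the microscopic regime.

\subsection{Results of the article}

Both answers rest on one observation. When the clock of one particle runs, the other particles should not stay at rest: they should be pushed by half of the Coulomb force.

\medskip\noindent{\bf (i) Constraints in every degree.} We replace (\ref{eq:old}) and the corresponding variation of the trajectory by
\begin{equation}
\dot\theta_i=2v'(t,\la_i)-\beta\sum_{j\ne i}\frac{\theta_i-\theta_j}{(\la_i-\la_j)^2},\qquad
\delta_v\la_i=v(t,\la_i)-\theta_i\dot\la_i+\frac\beta2\sum_{j\ne i}\frac{\theta_i-\theta_j}{\la_i-\la_j}.\label{eq:new}
\end{equation}
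The new terms vanish if $N=1$ or if $v$ is affine. Theorem \ref{th:ward} states that, for $\beta\ge1$ and every polynomial $v$ vanishing at time $0$, all singularities cancel and (\ref{eq:new}) yields an exact constraint, with a polynomial change of force.

\medskip\noindent{\bf (ii) A complete system of constraints.} To any continuous trajectory we attach the solution of
\begin{equation}
\partial_tg_t(z)=\sum_i\frac{k}{g_t(z)-\la_i(t)},\qquad g_0(z)=z,\label{eq:Loewner}
\end{equation}
and the following expansions at infinity:
\begin{align}
\sum_i\log\frac{g_t(z)-\la_i(t)}{z}+\chi\log g_t'(z)&=-\sum_{m\ge1}\frac{M_m(t)}{m}z^{-m},\label{eq:M}\\
\frac1k\log\frac{g_t(z)-g_t(w)}{z-w}&=\sum_{m,l\ge1}\frac{C_{ml}(t)}{ml}z^{-m}w^{-l}.\label{eq:C}
\end{align}
The coefficients are polynomials in the $\pi_m(t)$ and their iterated time integrals. For instance $M_1=\pi_1$, $M_2=\pi_2-(2N+\beta N(N-1))t$, $C_{11}=-Nt$ and $C_{12}=-2\int_0^t\pi_1$. Define the formal series
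$$\Gamma_t[\tau]:=\exp\Big(\sum_m\tau_mM_m(t)+\sum_{m,l}\tau_m\tau_lC_{ml}(t)\Big).$$
Let $\sigma$ be the minimum of a fixed time $T$ and of the first time a particle leaves a fixed interval. For an arbitrary law $\mu$ on continuous paths in $\WW$, started at $\la^0$ and stopped at $\sigma$, put
\begin{equation}{\cal Z}_\mu[\tau]:=\int{\cal D}_V(\sigma)^{-1}\,\Gamma_\sigma[\tau]\,d\mu.\label{eq:Z}\end{equation}
Our main result, Theorem \ref{th:main}, is that {\em for $\beta\ge2$,}
$$\Big(\frac{\partial}{\partial\tau_m}-\pi_m(0)\Big){\cal Z}_\mu[\tau]=0\ \ \mbox{for all }m\ge1\qquad\Longleftrightarrow\qquad\mu=\Q_V .$$
The left-hand side is a countable list of unconditional expectations at one terminal time. It forces the Markov property, the drift and the Brownian nature of the noise. We also obtain that the coefficients of $\Gamma_\sigma[\tau]$ span a dense subspace of $L^p(\Q_V)$ for $p<\infty$, and a method of moments for convergence to (\ref{eq:L}) (Corollary \ref{cor:dense}).

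\medskip\noindent{\bf Earlier work.} For $V=0$, equation (\ref{eq:Loewner}) is a multiple Schramm-Loewner evolution with $\kappa=8/\beta$. Its relation with Dyson's dynamics goes back to Cardy \cite{Car} and to Bauer, Bernard and Kyt\"ol\"a \cite{BBK}. The commutation relation behind (i) is due to Dub\'edat \cite{Dub}; our contribution there is to turn it into the transformations (\ref{eq:new}). The implication $\Leftarrow$ in (ii) is known: it is the martingale property behind the coupling with the Gaussian free field \cite{MS,KK1}. The Virasoro structure of such martingales was found in \cite{BB,Kyt}.

The implication $\Rightarrow$ is, to our knowledge, new. Schramm's characterization of SLE \cite{Sch} assumes a Markov property. Katori and Koshida \cite{KK1} recover Dyson's drift for processes already known to be diffusions, and the characterization of the Airy$_\beta$ line ensemble in \cite{HZ} starts from a stochastic differential equation. Closest in spirit is the proof by Baverez and Jego \cite{BJ} that Ward identities determine the SLE loop measure, by determining the moments of a conformal map. Lemma \ref{lem:right} uses an idea of that kind. It cannot suffice here, because the same constraints hold whatever the speeds at which the $N$ curves are grown. We exploit this freedom to separate the curves one at a time.

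\subsection{Perspectives}

Let us say what is not proved. Completeness uses that the curves are simple, and we make no claim about it for $\beta<2$. We do not treat coinciding initial positions or the limit $N\to\infty$. The constraints in (i) contain the time shifts $\theta_i$ as insertions, so they are not closed equations for the one-body functional of \cite{Unt}. They cover the elementary transformations of \cite{Unt}, in corrected form, but not the generators which depend on the past of an individual particle.

\subsection{Outline of the article}

Section 1 proves (i). Section 2 encodes trajectories by conformal maps, and Section 3 introduces the free boson. The main theorem is proved in Section 4. Three technical arguments are postponed to the appendix (Section 5).

\section{Proper times}

In this section $\beta\ge1$, the time interval is $[0,T]$, and $\E$ is the expectation under $\Q_0$.

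\subsection{One generator per particle}

The generator of (\ref{eq:L}) with $V=0$ splits as
\begin{equation}
L=\sum_iA_i,\qquad A_i:=\partial_i^2+k\sum_{j\ne i}\frac{\partial_i-\partial_j}{\la_i-\la_j}.\label{eq:A}
\end{equation}
We regard $A_i$ as the generator of the proper time of the $i$-th particle. We also need the symmetric matrix
$$({\cal B}\theta)_i:=\beta\sum_{j\ne i}\frac{\theta_i-\theta_j}{(\la_i-\la_j)^2}.$$
Write $v_i=v(t,\la_i)$, $v_i'=v'(t,\la_i)$ and so on, and $v\cdot\nabla=\sum_iv_i\partial_i$.

\begin{Lemma}\label{lem:comm}
Let $f$ be a symmetric polynomial. Then each $A_if$ is a polynomial, and
\begin{equation}
[L,A_i]f=({\cal B}Af)_i,\qquad[\partial_t+L,\,v\cdot\nabla]=2\sum_iv_i'A_i+u\cdot\nabla,\label{eq:comm}
\end{equation}
where $Af=(A_jf)_j$ and
\begin{equation}
u_i:=\dot v_i+v_i''+\beta\sum_{j\ne i}\frac{v_i-v_j-v_j'(\la_i-\la_j)}{(\la_i-\la_j)^2}.\label{eq:u}
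\end{equation}
\end{Lemma}

\begin{Proof}
Let $s_{ij}$ exchange $\la_i$ and $\la_j$. The Dunkl operators $D_i=\partial_i+k\sum_{j\ne i}(\la_i-\la_j)^{-1}(1-s_{ij})$ preserve polynomials and commute, and
$$\sum_jD_j^2=L-\beta\sum_{j<l}\frac{1-s_{jl}}{(\la_j-\la_l)^2},$$
see \cite{Dun}. On symmetric functions $D_i^2=A_i$. Moreover $s_{jl}$ permutes the polynomials $A_if$ as it permutes their indices. The identity $(\sum_jD_j^2)D_i^2f=D_i^2Lf$ is therefore the first formula.

For the second, both sides have second-order part $2\sum_iv_i'\partial_i^2$. On the left, the coefficient of $\partial_i$ is
$$\dot v_i+v_i''+\beta\sum_{j\ne i}\Big(\frac{v_i'}{\la_i-\la_j}+\frac{v_i-v_j}{(\la_i-\la_j)^2}\Big).$$
In $2\sum_jv_j'A_j$ it is $\beta\sum_{j\ne i}(v_i'+v_j')/(\la_i-\la_j)$. The difference is $u_i$.
\end{Proof}

For $v=a(t)\la^{n+1}$ the {\em force change} (\ref{eq:u}) is the polynomial
$$u_i=\dot a\,\la_i^{n+1}+a\Big(\beta\sum_{p=1}^np\,\la_i^{n-p}\pi_{p-1}+\Big(1-\frac\beta2\Big)n(n+1)\la_i^{n-1}\Big).$$

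\subsection{The corrected transformations}

Let $v(t,\cdot)$ be a polynomial of fixed degree with $v(0,\cdot)=0$. Its coefficients are $C^1$ in time. They may be adapted processes, provided their $C^1$ norms have all moments. Let $\theta$ solve the first equation of (\ref{eq:new}), that is, $\dot\theta=2v'-{\cal B}\theta$, with $\theta(0)=0$. Since $-{\cal B}$ is a Markov generator,
\begin{equation}\max_i|\theta_i(t)|\le2\int_0^t\max_i|v'(s,\la_i(s))|\,ds.\label{eq:max}\end{equation}
Note that $\theta$ is also the first-order displacement of the particles under an additional force $2v'$.

A {\em source} is a function $S(t,\la)$ on $[0,T]\times\R^N$, symmetric in $\la$, whose $\la$-derivatives of order at most $2$ are continuous and of polynomial growth. Put $I(S)=\int_0^TS(t,\la(t))\,dt$. Insert (\ref{eq:new}) in $\sum_i\int\partial_iS\,\delta_v\la_i\,dt$ and read $\dot\la_i\,dt$ as a Stratonovich differential. By (\ref{eq:L}), the result is the following regular expression.

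\begin{Definition}[variation of an observable]
$$\delta_vI(S):=\int_0^T\Big(v\cdot\nabla S-\sum_i\theta_iA_iS\Big)dt-\sum_i\int_0^T\theta_i\,\partial_iS\,dB_i .$$
We extend $\delta_v$ to functions of several $I(S)$ by the chain rule.
\end{Definition}

\begin{Theorem}[constraints in every degree]\label{th:ward}
Let $\beta\ge1$ and let $v$ be as above. Let ${\cal F}=e^{I(S)}I(S_1)\cdots I(S_l)$, where $S,S_1,\ldots,S_l$ are sources and $S$ is bounded above. Then
\begin{equation}
\E[\delta_v{\cal F}]=\frac12\,\E\Big[{\cal F}\sum_i\int_0^Tu_i\,dB_i\Big].\label{eq:ward}
\end{equation}
\end{Theorem}

\begin{Proof}
Let first $S$ be a polynomial source, and treat ${\cal E}_t=\exp(\eps\int_0^tS)$ as a formal series in $\eps$. Since $L$ lowers the degree of symmetric polynomials, the problem
$$(\partial_t+L+\eps S)f=0,\qquad f(T,\cdot)=1$$
has a solution whose coefficients are symmetric polynomials. The process $\pi_2$ is a squared Bessel process up to scaling, so $\sup_{t\le T}|\la(t)|$ has all exponential moments. With (\ref{eq:max}), this shows that the stochastic integrals below are true martingales.

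The martingale ${\cal E}_tf(t,\la(t))$ has differential ${\cal E}\,\nabla f\cdot dB$ and terminal value ${\cal E}_T$. Hence, for adapted processes $\phi_0,\phi$ with all moments,
\begin{equation}
\E\Big[{\cal E}_T\int_0^T(\phi_0\,dt+\phi\cdot dB)\Big]=\E\int_0^T{\cal E}\,(\phi_0f+2\phi\cdot\nabla f)\,dt.\label{eq:dual}
\end{equation}
The process ${\cal E}\,(v\cdot\nabla f-\sum_i\theta_iA_if)$ vanishes at times $0$ and $T$. By (\ref{eq:comm}) and $[A_i,S]=(A_iS)+2(\partial_iS)\partial_i$, its drift is ${\cal E}$ times
$$(2v'-\dot\theta-{\cal B}\theta)\cdot Af+u\cdot\nabla f-\eps\Big(v\cdot\nabla S-\sum_i\theta_iA_iS\Big)f+2\eps\sum_i\theta_i\,\partial_iS\,\partial_if .$$
The first term is zero. Integrating and using (\ref{eq:dual}) gives (\ref{eq:ward}) for ${\cal F}={\cal E}_T$. By polarization, (\ref{eq:ward}) holds for all products $I(S_1)\cdots I(S_l)$ with polynomial sources. The passage to general sources is in \S\ref{app:approx}.
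\end{Proof}

Confining potentials are included in the theorem. Let $V$ be a polynomial of even degree with positive leading coefficient, and let $a(t)$ be smooth and non-increasing, with $a=1$ on $[0,T']$ and $a(T)=0$. The source $S=S_{aV}+\frac12\dot a\sum_iV(\la_i)$ is bounded above. As in (\ref{eq:DV}), $e^{I(S)}\Q_0$ is a constant multiple of the law with potential $a(t)V$, which is $\Q_V$ on $[0,T']$.

\section{The geometry of trajectories}

We use the basic theory of Loewner's equation as in \cite{Law}. A {\em hull} is a bounded, relatively closed subset $K$ of the upper half-plane $\HH$ such that $\HH\setminus K$ is a simply connected domain. We denote by $g_K:\HH\setminus K\to\HH$ the conformal map with $g_K(z)=z+O(1/z)$, extended by reflection. The coefficient of $1/z$ is the {\em capacity} of $K$.

\begin{Definition}[states]
An {\em $n$-state} is a pair $s=(K;\la_1<\cdots<\la_n)$ consisting of a hull and $n\ge0$ real numbers.

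It is a {\em slit state with feet $e_1<\cdots<e_n$} if $K$ is a union of $n$ disjoint simple arcs $\eta_i$, where $\eta_i$ starts at $e_i\in\R$ and otherwise lies in $\HH$, and if $g_K$ maps the tip of $\eta_i$ to $\la_i$. An arc may be reduced to its foot.

Two slit states with the same feet are {\em compatible} if, for each $i$, one of their two $i$-th arcs is an initial piece of the other.
\end{Definition}

States form a standard Borel space, with the $\la_i$ and the Laurent coefficients of $g_K$ as coordinates. For a continuous path in $\WW$, the solution of (\ref{eq:Loewner}) is $g_{K_t}$ for an increasing family of hulls $K_t$. We call $s_t=(K_t;\la(t))$ the {\em state of the path at time $t$}. We shall use the following theorem of Katori and Koshida \cite{KK2}, written in our time scale.

\begin{quote}
{\bf (KK)} If $\beta\ge2$, that is $\kappa=8/\beta\le4$, then $\Q_0$-almost surely $s_t$ is a slit state with feet $\la^0$ for all $t$.
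\end{quote}

In (\ref{eq:Loewner}) all clocks run at the same speed. The next lemma, proved in \S\ref{app:sync}, is the only consequence of this fact that the uniqueness proof needs. It is a variant of the uniqueness statements of \cite{RoS}.

\begin{Lemma}\label{lem:sync}
Let two continuous paths in $\WW$ start at $\la^0$. Suppose that their states, at times $t_1$ and $t_2$ respectively, are compatible slit states with feet $\la^0$. Then the paths agree up to time $\min(t_1,t_2)$.
\end{Lemma}

\section{The dynamical free boson}

\subsection{Correlators}

Let $O$ be a simply connected domain of the Riemann sphere, symmetric about $\R$, with $\infty\in O$ and $0\notin O$. A state is {\em regular on $O$} if $K\cap O=\emptyset$ and $g=g_K$ omits the values $\la_i$ on $O$. For such a state we put
$$X_s(z):=\sum_i\log\frac{g(z)-\la_i}{z}+\chi\log g'(z),\qquad C_s(z,w):=\frac1k\log\frac{g(z)-g(w)}{z-w},$$
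with the branches vanishing at infinity. These functions are holomorphic on $O$ and $O\times O$. They are locally bounded, uniformly over all $n$-states regular on $O$, by the compactness of normalized univalent functions and Hurwitz's theorem.

\begin{Definition}[correlators]
For a system of charges $\rho=\sum_ra_r\delta_{z_r}$, with $z_r\in O$ and $a_r\in\mathbb C$, let
$$\Gamma_s(\rho):=\exp\big(\langle X_s,\rho\rangle+\langle C_s,\rho\otimes\rho\rangle\big).$$
A finite signed measure $\nu$ on the $n$-states regular on $O$ is {\em null} if $\int\Gamma_s(\rho)\,d\nu(s)=0$ for all such $\rho$.
\end{Definition}

Real charges at real points give positive correlators. For real points $y_0<\cdots<y_l$ and numbers $F_1,\ldots,F_l\ge0$ we write
$$\rho_F:=\sum_rF_r(\delta_{y_r}-\delta_{y_{r-1}}).$$
Thus $\langle f,\rho_F\rangle=\int Ff'$, where $F\ge0$ is the corresponding step function. The following lemma is proved in \S\ref{app:null}.

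\begin{Lemma}\label{lem:null}
Let $\nu$ be a finite signed measure on the $n$-states regular on $O$. It is null in each of the following cases.

(a) It annihilates all coefficients of the formal series $\Gamma_s[\tau]$ defined by (\ref{eq:M}), (\ref{eq:C}).

(b) There are a system of charges $\rho_0$ and a real interval $J\subset O$ such that $\nu$ annihilates $\Gamma_s(\rho_0+\rho_F)$ for all step functions $F\ge0$ on $J$.
\end{Lemma}

\subsection{Invariance under each proper time}

We let the first-order part of $A_i$ act on the map $g$ as well, by $A_ig(z)=k/(g(z)-\la_i)$. This is the rule by which $A_i$ moves the particles $\la_j$, $j\ne i$.

\begin{Lemma}[see \cite{MS,KK1}]\label{lem:mart}
For each $i$ we have $A_iX(z)=0$ and $A_iC(z,w)=-\partial_iX(z)\,\partial_iX(w)$. Consequently $A_i\Gamma(\rho)=0$.
\end{Lemma}

\begin{Proof}
Write $g=g(z)$. For $j\ne i$,
\begin{gather*}
A_i\log(g-\la_j)=\frac{k}{(g-\la_i)(\la_i-\la_j)},\qquad A_i\log g'=-\frac{k}{(g-\la_i)^2},\\
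A_i\log(g-\la_i)=\frac{k-1}{(g-\la_i)^2}-\sum_{j\ne i}\frac{k}{(g-\la_i)(\la_i-\la_j)}.
\end{gather*}
Since $k\chi=k-1$, we get $A_iX=0$. Next, $A_iC=-1/((g(z)-\la_i)(g(w)-\la_i))$. Finally $A_i\Gamma=(A_i\log\Gamma+(\partial_i\log\Gamma)^2)\Gamma=0$.
\end{Proof}

\noindent{\bf Remark.} The relation with the equilibrium constraints is as follows; it is not used below. With the convention $\partial/\partial\tau_0=N$, put
$${\cal J}(z)=\frac12\sum_{m\ge0}z^{-m-1}\frac{\partial}{\partial\tau_m}+\frac1k\sum_{m\ge1}m\tau_mz^{m-1},\qquad \sum_nL_nz^{-n-2}=k:{\cal J}^2:+(1-k){\cal J}'.$$
The $L_n$ form a Virasoro algebra with the equilibrium central charge $1-3(\beta-2)^2/\beta$. In the formalism of \cite{BB,BBK}, one has $\Gamma_t[\tau]=G_t\exp\sum_m\tau_m\pi_m(t)$, where $\dot G=-kG\sum_{n\ge0}\pi_nL_{-n-2}$ and $G_0=1$. The trajectory is thus coupled to the modes $L_n$, $n\le-2$, which the equilibrium constraints do not use.

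\section{Completeness of the dynamical constraints}

\subsection{Statement of the main result}

Fix $T>0$ and $R_0>\max_i|\la_i^0|$, and let $\sigma=\min(T,\inf\{t:\max_i|\la_i(t)|\ge R_0\})$. Let ${\cal T}$ be the space of continuous paths in $\WW$ started at $\la^0$ and stopped at $\sigma$. We regard $\Q_V$ as a law on ${\cal T}$. The functionals ${\cal D}_V(\sigma)^{\pm1}$ and the coefficients of $\Gamma_\sigma[\tau]$ are bounded on ${\cal T}$. Hence (\ref{eq:Z}) is defined for every probability measure $\mu$ on ${\cal T}$.

\begin{Theorem}[completeness]\label{th:main}
Let $\beta\ge2$, $N\ge1$, $V\in C^2(\R)$ and $\la^0\in\WW$. A probability measure $\mu$ on ${\cal T}$ satisfies
\begin{equation}
\Big(\frac{\partial}{\partial\tau_m}-\pi_m(0)\Big){\cal Z}_\mu[\tau]=0,\qquad m\ge1,\label{eq:constraints}
\end{equation}
if and only if $\mu=\Q_V$.
\end{Theorem}

\begin{Corollary}\label{cor:dense}
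Under the same assumptions:

(a) The coefficients of $\Gamma_\sigma[\tau]$ span a dense subspace of $L^p({\cal T},\Q_V)$ for $1\le p<\infty$.

(b) Let $(\mu_l)$ be a tight sequence of laws on $C([0,T],\WW)$, started at $\la^0$. Suppose that, for every large $R_0$, each coefficient of the left-hand side of (\ref{eq:constraints}) tends to $0$ along the sequence. Then $\mu_l$ converges weakly to the law of (\ref{eq:L}).
\end{Corollary}

Both follow from a statement in which time no longer appears.

\begin{Theorem}\label{th:states}
Let $\beta\ge2$. Let $\nu^+,\nu^-$ be finite positive measures carried by a set ${\cal S}$ of $n$-states, all regular on one domain $O$. Assume that, for some feet $e_1<\cdots<e_n$:

(1) $\nu^-$ is carried by slit states with these feet;

(2) no two distinct slit states of ${\cal S}$ with these feet are compatible;

(3) $\nu:=\nu^+-\nu^-$ is null.

\noindent Then $\nu^+=\nu^-$.
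\end{Theorem}

We argue by induction on $n$. Shrinking $O$, we assume $O=\{|z|>R\}$. We fix a point $x>R$ and a compact interval $J\subset(-\infty,-R)$.

If $n=0$, then $\nu^-$ is carried by the empty hull. We have $\Gamma_s(0)=1$ and $\Gamma_s(\delta_x)=g_K'(x)$. Also $g_K'(x)\le1$, with equality only for the empty hull. By (3), $\nu^+$ is carried by the empty hull and has the same mass as $\nu^-$.

Let now $n\ge1$. We shall run the clock of the last particle alone, until its curve separates $x$ from $J$ (\S 4.2). The correlators then factorize (\S 4.3). Those at $x$ allow us to condition on the curve (\S 4.4), and those on $J$ become the correlators of an $(n-1)$-state (\S 4.5). Constants $C$ below do not depend on the state $s$.

\subsection{Running a single clock}

Put $b:=1-k=-k\chi\le0$. Starting from $s=(K;\la)$ and $g_0=g_K$, let $\PP_s$ be the law of
\begin{gather}
\partial_tg_t=\frac{k}{g_t-\la_n},\qquad\dot\la_j=\frac{k}{\la_j-\la_n}\quad(j<n),\nonumber\\
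d\la_n=dB+\Big(\sum_{j<n}\frac{k}{\la_n-\la_j}+\frac{2b}{\la_n-g_t(x)}\Big)dt,\label{eq:oneclock}
\end{gather}
up to the time $\zeta\in(0,\infty]$ at which $\la_n$ meets $g_t(x)$. We write $X_t,C_t,\Gamma_t$ for the functions of the state at time $t$, at real points of $J$ or near $x$. The generator of (\ref{eq:oneclock}) is $A_n+2(\partial_n\log\Gamma(b\delta_x))\partial_n$. By Lemma \ref{lem:mart},
\begin{equation}
X_t(z)+2bC_t(z,x)\qquad\mbox{and}\qquad\Gamma_t(b\delta_x+\rho)/\Gamma_t(b\delta_x)\label{eq:locmart}
\end{equation}
are local martingales on $[0,\zeta)$. The value of $b$ is chosen so that the correlators at $x$ become M\"obius invariant at time $\zeta$.

After a linear time change, $g_t\circ g_K^{-1}$ is an SLE$_\kappa(\underline\rho)$ with $\kappa=4/k\le4$. It has weight $2$ at each $\la_j$, $j<n$, and weight $\kappa-4$ at $g_K(x)$. The gap $\la_n-\la_{n-1}$ dominates a Bessel process of dimension $1+2k$, so it does not vanish. Before $\zeta$ the process is therefore locally absolutely continuous with respect to SLE$_\kappa$, and is generated by a simple curve in $\HH$ \cite{RS}. By \cite[Theorem 1.3]{MS}, an SLE$_\kappa(\underline\rho)$ curve is continuous up to and including its continuation threshold, and tends to infinity if that threshold is not reached.

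Let $\gamma$ be the preimage under $g_K$ of the curve for $0<t<\zeta$. It ends at a point $p\in[x,\infty]$, and $p=\infty$ exactly when $\zeta=\infty$. It cuts $\HH\setminus K$ into a left domain $\Omega_-$, adjacent to $J$, and a right domain $\Omega_+$.

We now look at the growth from the point $x$, in the coordinate $w=1/(z-x)$. Put
\begin{gather*}
\psi_t(z)=\frac{g_t(z)-g_t(x)}{g_t'(x)},\qquad U_t=\frac{g_t''(x)}{2g_t'(x)},\qquad\omega_j=\frac{g_t'(x)}{g_t(x)-\la_j},\qquad Y_t=\sum_{j\le n}\omega_j,\\
\Phi_t(w)=\frac1{\psi_t(x+1/w)}+U_t=w+\sum_{j\ge1}c_j(t)w^{-j}.
\end{gather*}
Then $0<\omega_1<\cdots<\omega_n$. Moreover $\Phi_t=g_{\hat K_t}$, where $\hat K_t$ is the image of the current hull under $z\mapsto1/(\bar z-x)$. Let $q_t:=c_1(t)$ be its capacity. Differentiating in time gives
\begin{equation}
dq=\frac{k\,\omega_n^2\,dt}{(g_t(x)-\la_n)^2},\qquad dU=\frac{dq}{\omega_n},\qquad d\Phi=\frac{dq}{\Phi-W},\qquad W:=U-\omega_n.\label{eq:wflow}
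\end{equation}

We also record some signs. The boundary Poisson kernel is monotone in the domain, so $g'(z)g'(z')/(g(z)-g(z'))^2\le(z-z')^{-2}$ for real $z,z'$ away from the hull. In other words $\partial_z\partial_{z'}C_t\le0$. Integrating in $z'$ from $-\infty$ or from $+\infty$ yields
\begin{equation}
g_t''\le0\ \mbox{ on }J,\qquad\partial_zC_t(z,x)\ge0\ \mbox{ for }z\in J,\qquad U_t\ge0.\label{eq:signs}
\end{equation}

\begin{Lemma}\label{lem:tail}
There is a random variable $\Xi\ge1$ with $\PP_s(\Xi>r)\le Ce^{-r}$ such that $U_t$, $Y_t$ and the radius of $\hat K_t$ are at most $C(\Xi+q_t)$ for all $t<\zeta$. Almost surely $q_\zeta<\infty$, $p>x$, and $Y_t\to0$ as $t\uparrow\zeta$.
\end{Lemma}

\begin{Proof}
The derivative at $z=x$ of the first process in (\ref{eq:locmart}) is $Y_t+2\chi U_t+(2b/k)U_t-n/x=Y_t-n/x$. Thus $Y$ is a positive local martingale, and $d\langle Y\rangle=(2/k)\,dq$. It follows that $Y$ converges and $q_\zeta<\infty$.

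Let $\varphi(y)=y+\sqrt y$. Since $\omega_n\ge Y/n$, the drift of $\exp(U+\varphi(Y)-C_0q)$ is at most this process times
$$\Big(\frac nY+\frac1k\Big(1+\frac1{2\sqrt Y}\Big)^2-\frac1{4kY^{3/2}}-C_0\Big)dq.$$
For a suitable $C_0=C_0(n,k)$ this is nonpositive for all $Y>0$. We obtain a positive supermartingale whose initial value is bounded uniformly in $s$. By the maximal inequality, $\Xi:=\max(1,\sup_t(U_t+Y_t-C_0q_t))$ has the stated tail.

Up to time $t$ the driving function in (\ref{eq:wflow}) satisfies $|W|\le U+Y\le\Xi+C_0q_t$, and $\hat K_0$ has radius at most $1/(x-R)$. The standard bound for Loewner hulls gives radius at most $C(1+\sup|W|+\sqrt{q_t})$ for $\hat K_t$. In particular the curve stays away from $x$, so $p>x$.

In the coordinate $w$, the curve ends at $1/(p-x)\ge0$. It therefore hits or swallows the point $w=0$ at the terminal time. Since $\Phi_t(0)=U_t$, the difference $U-W=\omega_n$ cannot stay bounded below. Hence the limit of $Y\le n\omega_n$ is $0$.
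\end{Proof}

The limit $\Phi=\Phi_\zeta$ is the normalized conformal map of the image of $\Omega_+$. Thus its coefficients $c_j$ and the domain $\Omega_+$ determine each other.

\subsection{Factorization of the correlators}

Let $d_m$ be the functional which extracts the coefficient of $(z-x)^m=w^{-m}$. Let $a>0$, let $\eps_2,\eps_3,\ldots$ be formal variables, and put
$$\rho_\eps:=-a\,d_1+\sum_{m\ge2}\eps_md_m .$$
Let $F\ge0$ be a step function on $J$. The $d_m$ are limits of systems of point charges. So (\ref{eq:locmart}) and hypothesis (3) apply to $\rho=\rho_F+\rho_\eps$, coefficient by coefficient in $\eps$. We claim that
\begin{equation}
\frac{\Gamma_t(b\delta_x+\rho_F+\rho_\eps)}{\Gamma_t(b\delta_x)}=c\;\Lambda_t(F)\,{\cal R}_t\,{\cal I}_t,\label{eq:factor}
\end{equation}
where $c$ is an invertible series depending neither on $s$ nor on $t$, and
\begin{align*}
\log\Lambda_t(F)&=\Big\langle\sum_j\log|g_t-\la_j|+\chi\log g_t'+2bC_t(\cdot,x),\ \rho_F\Big\rangle+\langle C_t,\rho_F\otimes\rho_F\rangle,\\
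\log{\cal R}_t&=\chi\langle\log\Phi_t',\rho_\eps\rangle+\frac1k\Big\langle\log\frac{\Phi_t(w)-\Phi_t(w')}{w-w'},\ \rho_\eps\otimes\rho_\eps\Big\rangle,\\
\log{\cal I}_t&=\Big\langle\sum_j\log(1+\omega_j\psi_t)+\frac2k\int\log(1+\omega(y)\psi_t)\,\rho_F(dy),\ \rho_\eps\Big\rangle .
\end{align*}
Here $\omega(y)=g_t'(x)/(g_t(x)-g_t(y))$, which increases in $y\in J$ and lies in $(0,\omega_1)$. To check (\ref{eq:factor}), note that $\rho_\eps$ annihilates constants, that $2b/k=-2\chi$, and that
$$\Phi_t'(w)=\psi_t'(z)\Big(\frac{z-x}{\psi_t(z)}\Big)^2,\qquad
\frac{\Phi_t(w)-\Phi_t(w')}{w-w'}=\frac{\psi_t(z)-\psi_t(z')}{z-z'}\cdot\frac{z-x}{\psi_t(z)}\cdot\frac{z'-x}{\psi_t(z')}.$$
We consider the three factors in turn.

\medskip\noindent{\bf A. The right factor.} Give $c_j$ the degree $j+1$. From
$$\frac{\Phi(w)-\Phi(w')}{w-w'}=1-\sum_{m,l\ge1}c_{m+l-1}\,w^{-m}w'^{-l}$$
we obtain
\begin{equation}
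\log{\cal R}_t=-\frac{a^2}{k}q_t+\sum_{m\ge2}\eps_m\Big(\frac{2a}{k}c_m+p_m\Big)+\sum_{m,l\ge2}\eps_m\eps_l\,p_{ml},\label{eq:R}
\end{equation}
where $p_m$ and $p_{ml}$ are homogeneous polynomials in the $c_j$, of degrees $m$ and $m+l$.

\medskip\noindent{\bf B. The interaction factor.} At $\eps=0$ we have $\log{\cal I}_t=-aY_t-(2a/k)\int F\omega'\le0$. The coefficient of each $\eps_m$ in $\log{\cal I}_t$ is a polynomial in $U_t$, the $c_j$, the $\omega_j$ and finitely many $\omega(y)$. It vanishes when all the $\omega$'s do. By Lemma \ref{lem:tail}, ${\cal I}_t\to1$ coefficientwise as $t\uparrow\zeta$.

\medskip\noindent{\bf C. The left factor.} Recall that $F\ge0$, $\chi\ge0$ and $b\le0$. Each function $\log|g_t-\la_j|$ decreases on $J$. By (\ref{eq:signs}) and $\partial_z\partial_{z'}C_t\le0$, every term of $\log\Lambda_t(F)$ is nonpositive. So $0<\Lambda_t(F)\le1$.

Since $\rho_F$ has total charge zero, $\Lambda_t(F)$ is unchanged when $g_t$ and the $\la_j$ are composed with an increasing affine map. Let $G:\Omega_-\to\HH$ be a conformal map fixing $\infty$. Let $\la_j^*$, $j<n$, be the image of $\la_j(0)$ under $G\circ g_K^{-1}$. After affine normalization we have, as $t\uparrow\zeta$,
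\begin{equation}
g_t\to G,\qquad\la_j\to\la_j^*\ \ (j<n),\qquad\la_n\to G(p),\qquad g_t(x)\to G(p).\label{eq:limit}
\end{equation}
For $\zeta<\infty$ this is the continuity of the Loewner flow. For $\zeta=\infty$ it follows from Carath\'eodory's kernel theorem in the plane of $g_K$: the boundary arc from the tip to $\infty$ through $g_K(x)$ has harmonic measure tending to $0$, seen from any point to the left of the curve. In that case $G(p)=\infty$, and the terms containing $G(p)$ disappear because the total charge is zero. In both cases $\Lambda_t(F)$ has a limit $\Lambda(F)\in(0,1]$, given by the substitution (\ref{eq:limit}).

\medskip
Define finite positive measures on pairs $(s,\gamma)$ by
$$\hat\nu^\pm(ds,d\gamma):=\Gamma_s(b\delta_x)\,\nu^\pm(ds)\,\PP_s(d\gamma),\qquad\hat\nu:=\hat\nu^+-\hat\nu^-.$$

\begin{Lemma}\label{lem:factor}
For all $a>0$ and all $F$, we have $\int{\cal R}_\zeta\,\Lambda(F)\,d\hat\nu=0$, coefficientwise in $\eps$.
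\end{Lemma}

\begin{Proof}
The number $|c_j(t)|$ is bounded by a constant times the $(j+1)$-th power of the radius of $\hat K_t$. By A, B, C and Lemma \ref{lem:tail}, each coefficient of $\Lambda_t{\cal R}_t{\cal I}_t$ is therefore bounded by
$$Ce^{-a^2q_t/k}(\Xi+q_t)^D\le C'\,\Xi^D$$
for some $D$. This bound is integrable, uniformly in $s$. So the local martingale (\ref{eq:factor}) is uniformly integrable, and
$$\Gamma_s(b\delta_x+\rho_F+\rho_\eps)=c\,\Gamma_s(b\delta_x)\int{\cal R}_\zeta\,\Lambda(F)\,d\PP_s .$$
Integrate against the null measure $\nu$.
\end{Proof}

\subsection{The right domain}

\begin{Lemma}\label{lem:right}
For every step function $F\ge0$ on $J$, the image of the measure $\tilde\nu:=\Lambda(F)\hat\nu$ under $(s,\gamma)\mapsto\Omega_+$ is zero.
\end{Lemma}

\begin{Proof}
Write $q=c_1=q_\zeta$. We first show that
\begin{equation}
\int e^{-hq}P(c_1,c_2,\ldots)\,d\tilde\nu=0\label{eq:moments}
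\end{equation}
for all $h>0$ and all polynomials $P$. We use induction on the degree, and may assume that $P$ is a monomial. If $P$ contains $c_1$, differentiate in $h$ the identity for $P/c_1$. Otherwise $P=\prod_{m\ge2}c_m^{n_m}$, possibly $P=1$. Choose $a=\sqrt{kh}$. By (\ref{eq:R}), the coefficient of $\prod\eps_m^{n_m}$ in ${\cal R}_\zeta$ is
$$e^{-hq}\Big(\prod_m\frac{(2a/k)^{n_m}}{n_m!}\,P+\mbox{a polynomial of lower degree}\Big),$$
because $\deg p_m<\deg c_m$ and $\deg p_{ml}<\deg(c_mc_l)$. Lemma \ref{lem:factor} and the induction hypothesis give (\ref{eq:moments}).

By uniqueness of the Laplace transform, $\int_{\{q\le q_0\}}P\,d\tilde\nu=0$ for every $q_0$. The variables $c_j$ are unbounded, so one more step is needed. Write
$$\Phi^{-1}(w)=w-\int_\R\frac{\mathfrak m(dr)}{w-r}.$$
Here $\mathfrak m$ is a positive measure of mass $q$, whose moments are polynomials in the $c_j$. By Lemma \ref{lem:tail}, it is supported in $\{|r|\le C(\Xi+q)\}$. For each $l$, the signed measure $\int_{\{q\le q_0\}}\mathfrak m^{\otimes l}\,d\tilde\nu$ on $\R^l$ thus has an exponential tail and vanishing moments. Hence it is zero.

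It follows that on $\{q\le q_0\}$ the measure $\tilde\nu$ annihilates all polynomials in the variables $\int f\,d\mathfrak m$, with $f$ bounded and continuous. These variables are bounded there, and they generate the $\sigma$-algebra of $\mathfrak m$. By the monotone class theorem, and letting $q_0\to\infty$, the image of $\tilde\nu$ under $\mathfrak m$ is zero. Finally, $\mathfrak m$ determines $\Omega_+$.
\end{Proof}

\subsection{The left domain and the induction step}

With $F=0$, Lemma \ref{lem:right} says that $\Omega_+$ has the same distribution under $\hat\nu^+$ and $\hat\nu^-$. Disintegrate both measures with respect to $\Omega_+$. Apply the lemma to a countable dense set of step functions and use bounded convergence. We find, for almost every $\Omega_+$,
\begin{equation}
\int\Lambda(F)\,d\hat\nu^+(\cdot\,|\,\Omega_+)=\int\Lambda(F)\,d\hat\nu^-(\cdot\,|\,\Omega_+)\qquad\mbox{for all }F.\label{eq:cond}
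\end{equation}
By (1), almost every $\Omega_+$ is a Jordan domain of the sphere, bounded by $[e_n,p]$ and by a simple curve $\gamma^*\subset\HH$ from $e_n$ to $p$. Fix such an $\Omega_+$ satisfying (\ref{eq:cond}). Let $D$ be the other component of $\HH\setminus\gamma^*$. Let $\phi:D\to\HH$ be conformal, with $\phi(\infty)=\infty$ and $\phi(e_n)=0$.

\medskip\noindent{\bf The reduced state.} Let $(s,\gamma)$ be any pair with $s\in{\cal S}$ and right domain $\Omega_+$. We do not assume that $s$ is a slit state. We have $\gamma\subset\partial\Omega_+\cap\HH=\gamma^*$ and $\Omega_-\subset D$. Comparing the two partitions $\HH=\Omega_-\cup\gamma\cup K\cup\Omega_+=D\cup\gamma^*\cup\Omega_+$ gives
\begin{equation}
\Omega_-=D\setminus K,\qquad K=(K\cap D)\cup(\gamma^*\setminus\gamma).\label{eq:split}
\end{equation}
So $K':=\phi(K\cap D)$ is a hull, and we may take $G=g_{K'}\circ\phi$. Define the $(n-1)$-state
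$$s':=(K';\la_1^*,\ldots,\la_{n-1}^*).$$

The map $\phi$ extends to a homeomorphism of $\overline D$. The real arc $[\phi(p),\infty]\cup[-\infty,\max\phi(J)]$ therefore does not meet the compact set $\phi(\overline D\cap\{|z|\le R\})$, which contains $0$. Let $O'$ be a thin symmetric neighbourhood of the arc which avoids this set. It depends only on $\Omega_+$, and $K'\cap O'=\emptyset$. The real points of $O'$ correspond to points of $\gamma$ or to real points with $|z|>R$, so none of them is mapped to a $\la_j^*$. Hence all the states $s'$ are regular on $O'$.

\medskip\noindent{\bf Hypothesis (3).} Insert (\ref{eq:limit}) and $G=g_{K'}\circ\phi$ in the definition of $\Lambda$. The last particle and the charge at $x$ together contribute $(1+2b/k)\log|G-G(p)|$. With $\rho_0:=(b+k/2)\,\delta_{\phi(p)}$, the chain rule gives
$$\Lambda(F)=c'\;\frac{\Gamma_{s'}(\rho_0+\phi_*\rho_F)}{\Gamma_{s'}(\rho_0)},$$
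where $c'>0$ depends only on $\Omega_+$ and $F$. This includes the case $p=\infty$, since a charge at infinity has no effect.

Let $\nu'^{\pm}$ be the law of $s'$ under $\hat\nu^\pm(\cdot\,|\,\Omega_+)$, multiplied by the bounded positive weight $1/\Gamma_{s'}(\rho_0)$. By (\ref{eq:cond}) and Lemma \ref{lem:null}(b), applied on $\phi(J)$, the measure $\nu'^+-\nu'^-$ is null.

\medskip\noindent{\bf Hypotheses (1) and (2).} The measure $\nu'^-$ is carried by slit states with feet $\phi(e_1),\ldots,\phi(e_{n-1})$. Conversely, suppose that some $s'$ is a slit state with these feet. The set $\gamma$ is an open subarc of $\gamma^*$ ending at $p$. So $\gamma^*\setminus\gamma$ is an initial piece of $\gamma^*$, and $\gamma$ starts at its tip. By (\ref{eq:split}), $s$ is a slit state with feet $e_1,\ldots,e_n$. Its first $n-1$ arcs are the preimages under $\phi$ of those of $s'$, and its last arc is an initial piece of $\gamma^*$.

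If two such reduced states are compatible, the states $s$ from which they come are therefore compatible too, and so equal by (2). Since $s$ and $\Omega_+$ determine $\gamma$, the reduced states are equal. This proves (2) for the reduced states. It also shows that $s$ is determined by $s'$ whenever $s'$ is a slit state with the above feet.

\medskip\noindent{\bf Conclusion.} By the induction hypothesis, $\nu'^+=\nu'^-$. Thus $s'$ has the same law under the two conditional measures, and this law is carried by slit states. There $s\mapsto s'$ is injective, so its inverse is measurable by the Lusin-Souslin theorem. Hence $s$ has the same law under the two conditional measures. Integrating over $\Omega_+$ gives $\Gamma_s(b\delta_x)\nu^+=\Gamma_s(b\delta_x)\nu^-$, which proves Theorem \ref{th:states}. \hfill$\Box$

\subsection{Back to trajectories}

{\bf Proof of Theorem \ref{th:main}.} By Lemma \ref{lem:mart}, the coefficients of $\Gamma_{t\wedge\sigma}[\tau]$ are bounded martingales under $\Q_0$. Hence ${\cal Z}_{\Q_V}[\tau]=\exp\sum_m\tau_m\pi_m(0)$, and $\Q_V$ satisfies (\ref{eq:constraints}).

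Conversely, (\ref{eq:constraints}) means that ${\cal Z}_\mu={\cal Z}_\mu[0]\,{\cal Z}_{\Q_V}$. Let $\nu^+$ and $\nu^-$ be the images of ${\cal D}_V(\sigma)^{-1}\mu$ and of ${\cal Z}_\mu[0]\Q_0$ under the map $\la\mapsto s_\sigma$. Let ${\cal S}$ be the image of ${\cal T}$. Since time and positions are bounded, all these states are regular on $\{|z|>R\}$ for some $R$.

We check the hypotheses of Theorem \ref{th:states}, with feet $\la^0$. Hypothesis (1) is (KK), and (3) follows from Lemma \ref{lem:null}(a). If two paths of ${\cal T}$ have compatible terminal slit states, they agree up to the smaller terminal time by Lemma \ref{lem:sync}. By the definition of $\sigma$, they are then equal. This proves (2). It also shows that $\la\mapsto s_\sigma$ is injective on the paths whose terminal state is a slit state with feet $\la^0$.

Theorem \ref{th:states} gives $\nu^+=\nu^-$. In particular $\mu$ is carried by such paths. By injectivity, ${\cal D}_V(\sigma)^{-1}\mu={\cal Z}_\mu[0]\Q_0$. Thus $\mu$ is a multiple of $\Q_V$, and both have mass one. \hfill$\Box$

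\medskip\noindent{\bf Proof of Corollary \ref{cor:dense}.} (a) Let a real function $f\in L^1(\Q_V)$ be orthogonal to all the coefficients. Apply the same argument to the two measures $f^\pm\Q_V$. They coincide, so $f=0$. Conclude by the Hahn-Banach theorem.

(b) Let $\mu$ be a limit point. For a given path, the functional $\sigma$ is continuous at that path for all but countably many $R_0$. Hence it is $\mu$-almost surely continuous for almost every $R_0$. For such large $R_0$ the constraints pass to the limit, so $\mu$ agrees with $\Q_V$ up to $\sigma$. Let $R_0\to\infty$. \hfill$\Box$

\section{Appendix}

\subsection{Approximation of sources}\label{app:approx}

We finish the proof of Theorem \ref{th:ward}. For symmetric $S$, the function $(\partial_i-\partial_j)S$ vanishes on $\{\la_i=\la_j\}$. Therefore $|A_iS(\la)|\le C\sup_{|y|\le|\la|}|\nabla^2S(y)|$. So for ${\cal F}=I(S_1)\cdots I(S_l)$, both sides of (\ref{eq:ward}) are continuous under locally uniform convergence of the sources and of two derivatives, dominated by $Ce^{C|\la|}$.

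Taylor polynomials then extend the identity to symmetric trigonometric polynomials. Periodization and Fej\'er sums extend it to compactly supported sources. For these $I(S)$ is bounded, and we may sum the exponential series. Finally, multiply general sources by a radial cutoff with values in $[0,1]$, and let the radius grow. The factor $e^{I(S)}$ stays bounded, so dominated convergence applies.

\subsection{Analytic continuation of the constraints}\label{app:null}

We prove Lemma \ref{lem:null}. For a fixed number of charges, $\int\Gamma_s(\sum_ra_r\delta_{z_r})\,d\nu$ is holomorphic in the $a_r\in\mathbb C$ and the $z_r\in O$.

(a) The substitution $\tau_m=-\frac1m\sum_ra_rz_r^{-m}$ turns $\Gamma_s[\tau]$ into the Taylor series of $\Gamma_s(\rho)$ at $z_r=\infty$. So the above holomorphic function has zero Taylor series, and vanishes.

(b) Consider the complex manifold of systems of $l+1$ charges in $O$ with total charge zero. The systems $\rho_F$ with all $F_r>0$ contain a nonempty open subset of its real points. Hence $\nu$ annihilates $\Gamma_s(\rho_0+\rho)$ for all $\rho$ of total charge zero. Placing one charge at infinity, where it has no effect, removes the condition on the total charge. It remains to replace $\rho$ by $\rho-\rho_0$.

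\subsection{Uniqueness of the synchronous parametrization}\label{app:sync}

We prove Lemma \ref{lem:sync}. A hull contained in a union of disjoint arcs is a union of initial pieces of these arcs. By (\ref{eq:Loewner}), for small $\delta$ the set $g_t(K_{t+\delta}\setminus K_t)$ consists of $N$ small pieces, one near each $\la_i(t)$, each of capacity $k\delta+o(\delta)$. Hence, along either path, all $N$ arcs grow continuously and strictly, and $\la_i(t)$ is the image of the $i$-th tip.

Suppose the paths agree up to a last time $t_0<\min(t_1,t_2)$. Applying $g_{t_0}$, we may assume $t_0=0$. Let $\eta_i$ be short initial arcs common to the two states, each parametrized by its own capacity $r_i$. For $r=(r_1,\ldots,r_N)$ let $K(r)=\bigcup_j\eta_j[0,r_j]$. Let $\alpha_i(r)$ be the squared derivative of $g_{K(r)}\circ g_{\eta_i[0,r_i]}^{-1}$ at the image of the tip of $\eta_i[0,r_i]$. This function is continuous and positive.

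By the transformation rule for capacities \cite[\S 4.6]{Law}, an increment $dr_i$ adds $\alpha_i\,dr_i$ to the capacity of $K(r)$. Loewner's equation then gives
$$\partial_{r_j}\log\alpha_i=-\frac{2\alpha_j}{(\la_i-\la_j)^2},\qquad j\ne i,$$
where $\la_i,\la_j$ denote the images of the tips under $g_{K(r)}$. So $\alpha_i$ is Lipschitz in each $r_j$, $j\ne i$. Along the first path the capacities satisfy $\dot r_i=k/\alpha_i(r)$. The functions $r_i$ and their inverses $\vartheta_i$ are thus Lipschitz, and
$$\vartheta_i(y)=\frac1k\int_0^y\alpha_i\big(r(\vartheta_i(y'))\big)\,dy'.$$
The same holds for the functions $\tilde r_i,\tilde\vartheta_i$ of the second path.

Let $\Delta=\max_j\sup_{t\le\delta}|r_j(t)-\tilde r_j(t)|$, and let $y\le\min(r_i(\delta),\tilde r_i(\delta))$. For $y'\le y$ we have $|\vartheta_i(y')-\tilde\vartheta_i(y')|\le C\Delta$. In the two integrands, the $i$-th arguments of $\alpha_i$ are both equal to $y'$, and the other arguments differ by at most $C\Delta$. Hence $|\vartheta_i(y)-\tilde\vartheta_i(y)|\le C\delta\Delta$, and so $\Delta\le C\delta\Delta$. For small $\delta$ this forces $\Delta=0$. The hulls and the tips then agree up to time $\delta$, which contradicts the definition of $t_0$.

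\end{document}
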